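# LOWER BOUNDS AND LOST DIRECTIONS FOR SINGULAR SUBSPACES UNDER LARGE PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under large off-diagonal perturbations, the minimax $\sin\Theta$ risk for an $r$-dimensional singular subspace is at least $\|I_r\|/(2\sqrt2)$ (Cai and Zhang for the spectral norm, Ren for all unitarily invariant norms). We raise the constant to $1/\sqrt2$, the best one valid for all norms and parameters. When the trailing diagonal block vanishes, we find the Frobenius and nuclear risks in this regime exactly. We then count the principal angles that can be forced to $\pi/2$ against every estimator. If the leading diagonal block dominates the trailing one, this number never exceeds $\lfloor r/2\rfloor$. It equals $\lfloor r/2\rfloor$ on one explicit parameter region and $\lfloor r/3\rfloor$ on another. In the interior of the second region, the truncated SVD is not minimax for the Ky Fan $k$-norms with $r/3<k\le r/2$.

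*Mathematics subject classification:* 15A18, 15A42, 62C20.

*Keywords and phrases:* Minimax lower bound, principal angle, unitarily invariant norm, singular subspace.

## 1. Introduction

All matrices are over $\mathbb K=\mathbb R$ or $\mathbb C$, and $1\le r\le (p_1\wedge p_2)/2$, where $\wedge$ denotes the minimum. We write $|\cdot|$ for Euclidean length, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_{S_q}$ for the Schatten $q$-norm and $\|\cdot\|$ for any unitarily invariant norm. A matrix $W$ with orthonormal columns is identified with its column space, and $P_W$ is the orthogonal projection onto it.

Let $X,Z\in\mathbb K^{p_1\times p_2}$ with $\sigma_r(X)>\sigma_{r+1}(X)$, and let $U,V$ be the leading $r$ left and right singular vectors of $X$. Only $\hat X=X+Z$ is observed. Write

$$[U\ U_\perp]^*\hat X\,[V\ V_\perp]=\begin{bmatrix}A&B\\ C&D\end{bmatrix},$$

so that $B$ and $C$ are the off-diagonal blocks of $Z$. For $\alpha>0$, the class $\mathscr F$ of Cai and Zhang [3] consists of the pairs $(X,Z)$ with

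$$\sigma_{\min}(A)\ge\alpha,\qquad \|B\|_2\le z_{12},\qquad \|C\|_2\le z_{21},\qquad \|D\|_2\le\beta. \tag{1}$$

An estimator $\tilde V$ is any map from $\hat X$ to an $r$-dimensional subspace of $\mathbb K^{p_2}$. It may depend on the parameters in (1). The truncated SVD $\hat V$ takes $r$ leading right singular vectors of $\hat X$, with ties broken arbitrarily.

Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$ hold the principal angles, ordered so that $\theta_1\ge\dots\ge\theta_r$. Put

$$R(\|\cdot\|)=\inf_{\tilde V}\sup_{\mathscr F}\|\sin\Theta(V,\tilde V)\|,\qquad \vartheta_k=\inf_{\tilde V}\sup_{\mathscr F}\theta_k(V,\tilde V).$$

For $\alpha^2>\beta^2+z_{12}^2\wedge z_{21}^2$, upper bounds for the error of $\hat V$ are given in [3] and [5]. In the opposite case the following is known.

**THEOREM 1.** ([3] for the spectral norm, [6, Theorem 4] in general) *If $\alpha^2\le\beta^2+z_{12}^2\wedge z_{21}^2$, then $R(\|\cdot\|)\ge\frac1{2\sqrt2}\|I_r\|$.*

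We ask how far this bound can be raised. The answer depends on the norm, as the following quantity shows.

**DEFINITION 1.** The *number of lost directions* is $\ell=\#\{k:\vartheta_k=\pi/2\}$.

For the Ky Fan $k$-norm (the sum of the $k$ largest singular values), the constant in Theorem 1 can be replaced by $1$ exactly when $k\le\ell$. If $\alpha\le\beta$, then $\ell=r$, by Lemma 1 below with $M=\alpha I_{2r}$. **From now on we assume $\alpha>\beta\ge0$**, and we set

$$\delta=\sqrt{\alpha^2-\beta^2}.$$

The hypothesis of Theorem 1 then reads $z_{12}\wedge z_{21}\ge\delta$.

The closest earlier upper bound in this range is the a priori $\tan\Theta$ theorem of Albeverio and Motovilov. Applied to the Hermitian dilation of $\hat X$, it has the following consequence.

**THEOREM 2.** ([1, Theorem 4.1 and Remark 3.1]) *If $\max(z_{12},z_{21})<\sqrt{2\alpha(\alpha-\beta)}$, then $\theta_1(V,\hat V)\le\arctan\sqrt2$ on $\mathscr F$.*

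The hypothesis goes back to [4] and keeps a spectral gap open. The recent estimates in symmetric norms in [2] also keep a gap open, or else assume $\theta_1<\pi/2$. Our upper bounds need neither assumption.

Our first result bounds all the angles from below, and it gives exact risks when $\beta=0$.

**THEOREM 3.** *Let $z_{12}\ge\delta$, and define $\omega\in[\pi/4,\pi/2)$ by $\cot2\omega=(\delta^2-z_{12}^2)/(2\alpha z_{12})$.*

*(i) For every estimator, some pair in $\mathscr F$ with $C=0$ has $\theta_r(V,\tilde V)\ge\omega$. Hence*

$$R(\|\cdot\|)\ge\sin\omega\,\|I_r\|\ge\tfrac1{\sqrt2}\|I_r\|.$$

*(ii) Let $\beta=0$, so that $\omega=\arctan(z_{12}/\alpha)$. Then, for any $z_{21}$ and every pair in $\mathscr F$,*

$$\theta_i(V,\hat V)+\theta_{r+1-i}(V,\hat V)\le2\omega,\qquad 1\le i\le r. \tag{2}$$

*Consequently $\vartheta_k=\omega$ for $k>r/2$, and*

$$R(\|\cdot\|_{S_q})=\frac{r^{1/q}\,z_{12}}{\sqrt{\alpha^2+z_{12}^2}},\qquad 1\le q\le2.$$

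**REMARK 1.** Part (i) doubles the constant of Theorem 1. Part (ii) with $z_{12}=z_{21}=\alpha$ shows that no larger constant holds for all norms and parameters. Ren works on the subclass of $\mathscr F$ where also $\|B\|\le\tilde z_{12}$ and $\|C\|\le\tilde z_{21}$. His test pairs belong to it when $\tilde z_{12}\ge z_{12}\|I_r\|$, and then so do the pairs in (i).

The second result says that half of the directions survive off-diagonal perturbations of any size, and that in general no more do.

**THEOREM 4.** *Let $z_{12}\ge\delta$.*

*(i) If $k>r/2$, then $\theta_k(V,\hat V)\le\arctan(z_{12}/\delta)$ on $\mathscr F$. In particular, $\ell\le\lfloor r/2\rfloor$.*

*(ii) If $\beta z_{21}\ge\alpha\delta$, then $\ell=\lfloor r/2\rfloor$.*

*(iii) If $\beta z_{21}\ge\alpha z_{12}$, $\beta^2(\beta^2+z_{12}^2)\ge\alpha^4$ and $r/2<k\le2r/3$, then*

$$\frac{z_{12}^2}{\delta^2}-2\le\tan^2\vartheta_k\le\frac{z_{12}^2}{\delta^2}.$$

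Between the ranges of Theorem 2 and Theorem 4(ii) lies a region where exactly $\lfloor r/3\rfloor$ directions are lost.

**THEOREM 5.** *Let $z_{12}\ge\delta$.*

*(i) We have $\ell\ge\lfloor r/3\rfloor$ if*

$$z_{21}\Big(\beta+\sqrt{z_{12}^2-\delta^2}\Big)\ge\alpha z_{12}. \tag{3}$$

*If (3) is strict, $z_{12}>\delta$ and $k\le r/2$, then some pair in $\mathscr F$ has $\sigma_r(\hat X)>\sigma_{r+1}(\hat X)$ and $\theta_k(V,\hat V)=\pi/2$.*

*(ii) We have $\ell\le\lfloor r/3\rfloor$ if*

$$z_{12}+\beta z_{21}/\delta<\alpha+\delta. \tag{4}$$

*(iii) If $\beta=0$, $z_{12}>2\alpha$ and $z_{21}$ exceeds a constant depending only on $\alpha$ and $z_{12}$, then $\ell=\lfloor r/2\rfloor$.*

**REMARK 2.** Suppose that $z_{12}>\delta$, that (3) is strict and that (4) holds. Then $\hat V$ is not minimax for the Ky Fan $k$-norm when $r/3<k\le r/2$. For $r=2$ this is the spectral norm.

The threshold (4) is exact in two cases: for $z_{12}=\delta$ and $\beta>0$, by Theorem 4(ii), and for $\beta=0$ and large $z_{21}$, by Theorem 5(iii).

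**REMARK 3.** For $z_{12}=z_{21}=z$, Theorems 2, 4 and 5 give

$$\ell=\begin{cases}0,& z<\sqrt{2\alpha(\alpha-\beta)},\\[2pt] \lfloor r/3\rfloor,&\sqrt{2\alpha(\alpha-\beta)}\le z<\delta\,\dfrac{\alpha+\delta}{\beta+\delta},\\[6pt] \lfloor r/2\rfloor,&\beta z\ge\alpha\delta.\end{cases}$$

The middle interval is never empty, since $\frac{\alpha+\delta}{\beta+\delta}\ge\frac{2\alpha}{\alpha+\beta}>\big(\frac{2\alpha}{\alpha+\beta}\big)^{1/2}$. For the remaining $z$ we prove only $\lfloor r/3\rfloor\le\ell\le\lfloor r/2\rfloor$. The exact Frobenius risk for $\beta>0$ is also left open.

In the proofs we abbreviate $b=z_{12}$, $c=z_{21}$, $L=b^2+\beta^2$ and $H=\hat X^*\hat X$. By (1), unit vectors $x\in V$ and $y\in V_\perp$ satisfy $|\hat Xx|\ge\alpha$ and $|\hat Xy|^2\le L$.

## 2. Proof of Theorem 3

The lower bounds in [3] and [6] compare two fixed pairs. We fix only the observed matrix, and choose the pair after seeing the estimate.

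Let $M$ be an $n\times n$ matrix. Call a subspace $Y\subset\mathbb K^n$ *admissible* for $M$ if there is a subspace $U$ with $\dim U=\dim Y^\perp$ such that the blocks of $M:Y^\perp\oplus Y\to U\oplus U^\perp$ satisfy (1). Admissibility is preserved by direct sums and by unitary changes of coordinates on either side. The zero subspace is admissible when $\sigma_{\min}(M)\ge\alpha$.

**LEMMA 1.** *Let $M$ have order $n=r+k$ with $1\le k\le r$, and let $0\le\phi\le\pi/2$. Suppose that for every $r$-dimensional $W\subset\mathbb K^n$ there is an admissible $k$-dimensional $Y$ with $|P_Wy|\ge|y|\sin\phi$ for all $y\in Y$. Then every estimator has $\theta_k(V,\tilde V)\ge\phi$ at some pair in $\mathscr F$.*

*Proof.* Pad $M$ with zeros to obtain $\hat X$. Choose an $r$-dimensional $W\subset\mathbb K^n$ containing the projection of $\tilde V$ onto $\mathbb K^n$, and take the corresponding $Y$ and $U$. Put $V=\mathbb K^n\ominus Y$, $X=P_U\hat XP_V$ and $Z=\hat X-X$. Then $X$ has rank $r$, its singular subspaces are $U$ and $V$, and $(X,Z)\in\mathscr F$.

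The singular values of $P_W|_Y$ are $\sin\theta_1(V,W),\dots,\sin\theta_k(V,W)$, so $\theta_k(V,W)\ge\phi$. For $x\in V$, the vector $x-P_Wx$ is orthogonal to $\tilde V$, so $|P_{\tilde V}x|\le|P_Wx|$. The min-max principle gives $\theta_k(V,\tilde V)\ge\theta_k(V,W)$. $\square$

For the upper bounds, fix a pair in $\mathscr F$, and write $\theta_l=\theta_l(V,\hat V)$ and $\hat P=P_{\hat V}$. For the indices with $\theta_l>0$, the CS decomposition [7] provides orthonormal vectors $x_l\in V$ and $y_l\in V_\perp$ with

$$\cos\theta_l\,x_l+\sin\theta_l\,y_l\in\hat V,\qquad \cos\theta_l\,y_l-\sin\theta_l\,x_l\perp\hat V.$$

Thus the vectors $\hat Py_l$ are orthogonal, with lengths $\sin\theta_l$, and

$$\hat Px_l=\cot\theta_l\,\hat Py_l,\qquad (I-\hat P)y_l=-\cot\theta_l\,(I-\hat P)x_l. \tag{5}$$

Let $\mathcal S_i=\operatorname{span}(x_1,\dots,x_i)$ and $\mathcal T_i=\operatorname{span}(y_1,\dots,y_i)$. The argument of [1] tests the matrix on one pair of principal vectors. We use instead a pair supplied by a dimension count.

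**LEMMA 2.** *If $i+j>r$ and $\theta_i,\theta_j>0$, there are unit vectors $x\in\mathcal S_i$, $y\in\mathcal T_j$, $u\in U$ and numbers $a\ge\alpha$, $s\ge0$ with*

$$P_U\hat Xx=au,\qquad P_U\hat Xy=su.$$

*Proof.* Since $A$ is invertible, $P_U\hat X\mathcal S_i$ has codimension $r-i<j$ in $U$. So it contains $P_U\hat Xy$ for some unit $y\in\mathcal T_j$. Choose a unit $x\in\mathcal S_i$ such that $P_U\hat Xy$ is a nonnegative multiple of $P_U\hat Xx$. $\square$

*Proof of (i).* We start from the matrix $\begin{bmatrix}\alpha&b\\0&\beta\end{bmatrix}$ used in [3] and [6]. Let $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2)$ hold its singular values. Its leading right singular vector makes the angle $\omega$ with the first axis, so $\alpha^2=\sigma_1^2\cos^2\omega+\sigma_2^2\sin^2\omega$.

For $0\le t\le\omega$, the line through $(\sin t,\cos t)$ is admissible for $\Sigma$. Indeed, put $x=(\cos t,-\sin t)$ and $U=\operatorname{span}(\Sigma x)$. Then $C=0$ and $a:=|A|=|\Sigma x|\ge\alpha$. Comparing determinants and Frobenius norms gives

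$$|D|=\alpha\beta/a\le\beta,\qquad |B|^2=b^2-(a^2-\alpha^2)(a^2-\beta^2)/a^2\le b^2.$$

Take $M=\operatorname{diag}(\sigma_1I_r,\sigma_2I_r)$. By the CS decomposition, any $r$-dimensional $W$ is spanned by vectors $\cos\gamma_i\,e_i+\sin\gamma_i\,f_i$, where $0\le\gamma_i\le\pi/2$ and $(e_i)$, $(f_i)$ are orthonormal bases of the two eigenspaces of $M$. Set $t_i=\max(\omega-\gamma_i,0)$. The span $Y$ of the vectors $\sin t_i\,e_i+\cos t_i\,f_i$ is admissible with $C=0$. The singular values of $P_W|_Y$ are $\sin(\gamma_i+t_i)\ge\sin\omega$, so Lemma 1 applies with $k=r$. $\square$

*Proof of (ii).* Let $i\le j=r+1-i$, $\phi=\theta_i$ and $\psi=\theta_j$. Since $2\omega\ge\pi/2$, we may assume $\phi+\psi>\pi/2$. Then $\phi>\pi/4$ and $\psi>0$. Rescale so that $\sigma_r(\hat X)=1$. Then $H\ge I$ on $\hat V$ and $0\le H\le I$ on $\hat V^\perp$.

Take $x,y$ from Lemma 2. Since $D=0$, we have $\hat Xy=su$, and therefore $x^*Hy=as\ge\alpha s$. Split $x=x_++x_-$ and $y=y_++y_-$ along $\hat V\oplus\hat V^\perp$. Then

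$$|x_+|=\cos\phi',\quad |y_+|=\sin\psi',\qquad\text{where }\phi\le\phi'\le\theta_1,\quad \psi\le\psi'\le\pi/2.$$

Put $t=|\hat Xy_+|\ge\sin\psi'$, so that $s^2=t^2+|\hat Xy_-|^2$. The number

$$\tau=\frac{t}{t+\sqrt{t^2+\cos^2\psi'}}\in(0,\tfrac12]$$

satisfies $(1-2\tau)t^2=\tau^2\cos^2\psi'$ and $\tau/t\le1/(1+\sin\psi)$.

On $\hat V$ the matrix $H-\tau I$ is positive. By the Cauchy–Schwarz inequality,

$$\begin{aligned}|x_+^*(H-\tau I)y_+|&\le\sqrt{(|\hat Xx_+|^2-\tau\cos^2\phi')(t^2-\tau\sin^2\psi')}\\&\le t\Big(|\hat Xx_+|-\frac\tau t\cos\phi'\sin\psi'\Big).\end{aligned}$$

The last bracket is nonnegative, so the factor $t$ in front of it may be replaced by $s\ge t$. On $\hat V^\perp$ we have $H^2\le H$, whence

$$|(H-\tau I)y_-|^2\le(1-2\tau)|\hat Xy_-|^2+\tau^2\cos^2\psi'=\Big(\frac\tau t\,s\cos\psi'\Big)^2.$$

As $x\perp y$, we have $x^*Hy=x^*(H-\tau I)y$. Combining the two estimates with $|x_-|=\sin\phi'$ and dividing by $s$ yields

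$$\alpha\le|\hat Xx_+|+\frac\tau t\sin(\phi'-\psi')\le|\hat Xx_+|+\frac{\sin(\phi'-\psi)}{1+\sin\psi}. \tag{6}$$

By (5), $x_+=\hat Py'$ for some $y'\in\mathcal T_i$, and $|y'|\le|x_+|/\sin\phi$. Hence $|\hat Xx_+|\le|\hat Xy'|\le b\cos\phi'/\sin\phi$. Also $b\ge|\hat Xy_1|\ge\sin\theta_1\ge\sin\phi'$. With $\kappa=\sin\psi/(1+\sin\psi)\le\frac12$, inequality (6) gives

$$\frac\alpha b\le\frac{\cos\phi'}{\sin\phi}+\kappa(\cot\psi-\cot\phi').$$

The derivative of the right side in $\phi'$ is $-\sin\phi'/\sin\phi+\kappa/\sin^2\phi'$. It is nonpositive on $[\phi,\pi/2]$, because $\phi>\pi/4$. So we may replace $\phi'$ by $\phi$, and

$$\frac\alpha b\le\cot\phi+\frac{\sin\psi}{\sin\phi+\sin\psi}(\cot\psi-\cot\phi)=\frac{\cos\phi+\cos\psi}{\sin\phi+\sin\psi}=\cot\frac{\phi+\psi}2.$$

This proves (2).

For $k>r/2$, (2) gives $\theta_k\le\omega$. Since $\cos2\omega\le0$, it also gives, for each pair of angles $\phi,\psi$ in (2),

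$$\sin^2\phi+\sin^2\psi=1-\cos(\phi+\psi)\cos(\phi-\psi)\le1-\cos2\omega=2\sin^2\omega.$$

Summing over $i$ shows that $\sum_i\sin^2\theta_i\le r\sin^2\omega$. By Hölder's inequality, $\|\sin\Theta\|_{S_q}\le r^{1/q}\sin\omega$ for $1\le q\le2$. Part (i) supplies the matching lower bounds. $\square$

## 3. Proof of Theorem 4

The lower bounds are assembled from two small matrices.

**PROPOSITION 1.** *(a) Let $\delta\le s\le b$ and $\beta c\ge\alpha s$. Then the second coordinate axis is admissible for $\sqrt{\beta^2+s^2}\,\operatorname{diag}(\alpha/\beta,1)$.*

*(b) Let $c\ge b$ and $\beta\sqrt L\ge\alpha^2$, and put $t_*=1-\delta^2/(L-\alpha^2)$. Then $t_*>0$, and for $0\le t\le t_*$ the line through $y=(\sqrt t,0,\sqrt{1-t})$ is admissible for $N=\operatorname{diag}(\sqrt L,\sqrt L,\alpha)$.*

*Proof.* (a) The matrix $\begin{bmatrix}\alpha&s\\-\alpha s/\beta&\beta\end{bmatrix}$ satisfies (1). Its columns are orthogonal and have the stated lengths.

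(b) We have $L-\alpha^2\ge\alpha^2\delta^2/\beta^2>\delta^2$, so $t_*>0$. Put

$$h=|Ny|^2=\alpha^2+t(L-\alpha^2)\le L-\delta^2,\qquad s=\sqrt{h-\beta^2}.$$

Then $s^2\le L-\alpha^2\le b^2$. We shall choose real orthonormal $u,w$ with $Ny=su+\beta w$, and take $U=w^\perp$. Any such choice gives $|B|=s\le b$, $|D|=\beta$ and $|C|^2=|Nw|^2-\beta^2\le b^2\le c^2$. It remains to arrange $\sigma_{\min}(A)\ge\alpha$.

Suppose first that $s^2\le Lt$. Choose a unit $u$ in the span of the first two axes with $u^*Ny=s$, and put $w=(Ny-su)/\beta$. Complete $u$ to an orthonormal basis $u,u'$ of $U$. Since $N^2u=Lu$ and $u'\perp Ny$,

$$AA^*=U^*N^2U-BB^*=\operatorname{diag}(L-s^2,\,|Nu'|^2)\ge\alpha^2I.$$

Now suppose that $s^2>Lt$, which is equivalent to $1-t>\beta^2/\alpha^2$. Split off the middle coordinate, on which $N=\sqrt L\ge\alpha$. In the remaining plane take $(u,w)$ positively oriented. Let $x=(\sqrt{1-t},-\sqrt t)$ and write $Nx=au+c'w$. The inner product and the determinant of $Nx,Ny$ are

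$$as+c'\beta=(L-\alpha^2)\sqrt{t(1-t)},\qquad a\beta-c's=\alpha\sqrt L.$$

Since $s\sqrt{t(1-t)}\ge t\beta\sqrt L/\alpha\ge\alpha t$, it follows that

$$ah=s(L-\alpha^2)\sqrt{t(1-t)}+\alpha\beta\sqrt L\ge\alpha t(L-\alpha^2)+\alpha^3=\alpha h.$$

Thus $a\ge\alpha$. $\square$

*Proof of (i).* We may assume $\theta_k>0$. Write $G[v]=v^*Gv$, and put $\mu=\sigma_r^2(\hat X)$. The matrices

$$G_+=(H-\mu I)\hat P,\qquad G_-=(\mu I-H)(I-\hat P),\qquad K=G_-+\hat X^*P_{U_\perp}\hat X$$

are positive semidefinite. Let $g_+$ be the maximum of $G_+[x]$ over unit $x\in\mathcal S_k$, let $g_-$ be the maximum of $G_-[y]$ over unit $y\in\mathcal T_k$, and put $g=g_++g_-$.

We first bound $g$ from below. Take $x,y$ from Lemma 2 with $i=j=k$. The matrix $\Gamma=G_+-K=\hat X^*P_U\hat X-\mu I$ satisfies

$$\Gamma[x]=a^2-\mu,\qquad\Gamma[y]=s^2-\mu,\qquad x^*\Gamma y=as.$$

Expanding with these three relations gives

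$$0\le G_+[sx-ay]+K[ax+sy]=(a^2+s^2)\big(G_+[x]+K[y]-a^2\big).$$

Since $K[y]\le G_-[y]+\beta^2$ and $a\ge\alpha$, we obtain $g\ge\delta^2$.

Next we bound $g$ from above. As $G_+-G_-=H-\mu I$, all unit vectors $y\in\mathcal T_k$ and $x\in\mathcal S_k$ satisfy

$$0\le G_+[y]\le L-\mu+g_-,\qquad 0\le G_-[x]\le\mu-\alpha^2+g_+.$$

The value $G_+[v]$ depends only on $\hat Pv$, and $G_-[v]$ depends only on $(I-\hat P)v$. So (5) yields

$$g_+\le\cot^2\theta_k\,(L-\mu+g_-),\qquad g_-\le\cot^2\theta_k\,(\mu-\alpha^2+g_+).$$

Adding these eliminates $\mu$ and gives $g\le\cot^2\theta_k\,(b^2-\delta^2+g)$. Hence $\theta_k<\pi/2$ and

$$\tan^2\theta_k\le1+\frac{b^2-\delta^2}{g}\le\frac{b^2}{\delta^2}.\qquad\square$$

*Proof of (ii).* Let $1\le k\le r/2$ and $M=\operatorname{diag}(\frac{\alpha^2}\beta I_k,\alpha I_r)$. An $r$-dimensional $W$ has codimension $k$, so it meets the second eigenspace in dimension at least $r-k\ge k$. Choose a $k$-dimensional $Y$ in this intersection. Pair an orthonormal basis of $Y$ with one of the first eigenspace. Proposition 1(a) with $s=\delta$ then shows that $Y$ is admissible. Lemma 1 gives $\vartheta_k=\pi/2$, and part (i) completes the proof. $\square$

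*Proof of (iii).* The upper bound is part (i). For the lower bound put $m=2k-r$, so that $1\le m\le r-k$. Take

$$M=\operatorname{diag}\Big(\frac\alpha\beta\sqrt L\,I_{r-k},\ \sqrt L\,I_r,\ \alpha I_m\Big),$$

of order $r+k$, with eigenspaces $E_1,E_2,E_3$. Any $r$-dimensional $W$ contains a $k$-dimensional subspace $W_0$ of $E_2\oplus E_3$. Diagonalizing $|P_{E_3}w|^2$ on $W_0$ gives an orthonormal basis of the form

$$e_1,\dots,e_{r-k},\qquad w_i=\sqrt{t_i}\,e_i'+\sqrt{1-t_i}\,f_i\quad(1\le i\le m).$$

Here the $e_i$ and $e_i'$ together are orthonormal in $E_2$, and the $f_i$ are orthonormal in $E_3$. Complete the former to an orthonormal basis of $E_2$ by $e_1'',\dots,e_{r-k}''$.

Obtain $w_i'$ from $w_i$ by replacing $t_i$ with $t_i\wedge t_*$, and let $Y$ be spanned by the $e_i$ and the $w_i'$. To see that $Y$ is admissible, pair each $e_i$ with a basis vector of $E_1$ and use Proposition 1(a) with $s=b$. Then use Proposition 1(b) on each triple $e_i',e_i'',f_i$. On the remaining coordinates $M\ge\alpha I$.

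The singular values of $P_{W_0}|_Y$ are $1$ and the numbers $w_i^*w_i'\ge\sqrt{t_*}$. Lemma 1 therefore gives

$$\tan^2\vartheta_k\ge\frac{t_*}{1-t_*}=\frac{b^2}{\delta^2}-2.\qquad\square$$

## 4. Proof of Theorem 5

The estimator in part (ii) sometimes discards the largest singular values of $\hat X$ in favour of intermediate ones. For $0<\eta<\alpha^2$, let $E_-$, $E_0$ and $E_+$ be the spectral subspaces of $H$ for the intervals

$$[0,\alpha^2-\eta),\qquad[\alpha^2-\eta,L+\eta],\qquad(L+\eta,\infty).$$

**PROPOSITION 2.** *Assume $b\ge\delta$ and (4). There are $\eta,\varepsilon>0$ such that, for every pair in $\mathscr F$,*

*(a) $|P_Vw|\ge\varepsilon|w|$ for $w\in E_0$;*

*(b) $|P_Vw|\ge\varepsilon|w|$ for $w\in E_+$;*

*(c) $|P_{E_0\oplus E_+}x|\ge\varepsilon|x|$ for $x\in V$.*

*Proof.* Suppose that (a) fails for all $\eta$ and $\varepsilon$. Then there is a sequence of pairs and of unit vectors $w\in E_0$ along which $\eta\to0$ and $P_Vw\to0$. Passing to a subsequence, $h=|\hat Xw|^2$ tends to $\beta^2+s^2$ for some $s\in[\delta,b]$.

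Put $f=U^*\hat Xw$ and $g=U_\perp^*\hat Xw$. Then $|g|\le\beta+c|P_Vw|=\beta+o(1)$, so $|f|\ge s-o(1)$. Therefore

$$|V^*(H-hI)w|=|A^*f+C^*g|+o(1)\ge\alpha s-\beta c-o(1).$$

On the other hand, $((L+\eta)I-H)(H-(\alpha^2-\eta)I)\ge0$ on $E_0$. This gives $|(H-hI)w|^2\le(L+\eta-h)(h-\alpha^2+\eta)$, and the right side tends to

$$(b^2-s^2)(s^2-\delta^2)=s^2(b-\delta)^2-(s^2-b\delta)^2\le s^2(b-\delta)^2.$$

Thus $s(\alpha+\delta-b)\le\beta c$. Since $s\ge\delta$, this contradicts (4). So (a) holds for some $\eta$, which we now fix. We may still decrease $\varepsilon$.

For a unit $y\in V_\perp$ we have $(L+\eta)|P_{E_+}y|^2\le L$. Hence $\|P_{V_\perp}P_{E_+}\|_2^2\le L/(L+\eta)$, which gives (b).

For a unit $w\in E_-$, the number $t=|P_{V_\perp}w|$ satisfies

$$\sqrt{\alpha^2-\eta}\ge|\hat Xw|\ge\alpha\sqrt{1-t^2}-\sqrt L\,t.$$

So $t$ is bounded away from $0$, and $\|P_{E_-}P_V\|_2$ is bounded away from $1$. This gives (c). $\square$

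Part (iii) needs a test for admissibility.

**PROPOSITION 3.** *Let $\beta=0$, and let $M$ be Hermitian with $\alpha I\le M\le cI$. A subspace $Y$ is admissible for $M$ if every unit $y\in Y$ satisfies*

$$|My|\le b,\qquad|P_{Y^\perp}M^2y|\ge\alpha|My|. \tag{7}$$

*Proof.* Put $V_1=P_{Y^\perp}M^2Y$, $V_2=Y^\perp\ominus V_1$ and $U=MY\oplus M^{-1}V_2$. The last sum is orthogonal. By (7), $\dim V_1=\dim Y$, so $\dim U=\dim Y^\perp$. Clearly $D=0$, $\|B\|_2\le b$ and $\|C\|_2\le c$. The map $A^*=P_{Y^\perp}M|_U$ sends $MY$ to $V_1$ and $M^{-1}V_2$ to $V_2$. On each summand it multiplies lengths by at least $\alpha$. $\square$

*Proof of (i).* Put $s=\sqrt{b^2-\delta^2}$. For $0\le c'\le c$, the matrix $N=\begin{bmatrix}\alpha&b\\-c'&\beta\end{bmatrix}$ satisfies (1), and

$$N^*N-\alpha^2I=\begin{bmatrix}c'^2&\alpha b-\beta c'\\ \alpha b-\beta c'&s^2\end{bmatrix}. \tag{8}$$

By (3) we may take $c'=\alpha b/(\beta+s)$. The off-diagonal entry of (8) is then $c's$, so $N$ has singular values $\sigma>\alpha$ and $\alpha$. Hence the line through some unit vector $(\xi,\zeta)$ is admissible for $\operatorname{diag}(\sigma,\alpha)$.

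Let $1\le k\le r/3$ and $M=\operatorname{diag}(\sigma I_{2k},\alpha I_{r-k})$. Both eigenspaces have dimension at least $2k$. So any $W$ of codimension $k$ contains orthonormal vectors $e_1,\dots,e_k$ from the first and $f_1,\dots,f_k$ from the second. The span of the vectors $\xi e_i+\zeta f_i$ is admissible and lies in $W$. By Lemma 1, $\vartheta_k=\pi/2$.

If (3) is strict and $s>0$, a slightly larger $c'$ makes (8) positive definite. For $k\le r/2$, let $\hat X$ be the direct sum of $k$ copies of this $N$, of $\sigma_1(N)I_{r-2k}$ and of $\alpha I_k$, padded with zeros. Let $U$ and $V$ consist of the first coordinate of each copy of $N$ together with the two scalar summands. With $X=P_U\hat XP_V$, this is a pair in $\mathscr F$. Exactly $r$ singular values of $\hat X$ exceed $\alpha$. So the summand $\alpha I_k$ lies in $V$ and is orthogonal to $\hat V$. $\square$

*Proof of (ii).* Take $\eta,\varepsilon$ from Proposition 2, and put $n_0=\dim E_0$ and $n_+=\dim E_+$. Parts (b) and (c) give $n_+\le r\le n_0+n_+$.

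We use one consequence of the min-max principle. If the projection from one of $V,\tilde V$ to the other is bounded below by $\varepsilon$ on a subspace of codimension at most $j<r$, then $\cos\theta_{j+1}(V,\tilde V)\ge\varepsilon$.

If $n_0\ge2r/3$, let $\tilde V$ contain a subspace of $E_0$ of dimension $n_0\wedge r$. By (a), we may take $j=r-(n_0\wedge r)\le r/3$.

If $n_0<2r/3$, let $\tilde V=\hat V$, so that $E_+\subset\tilde V\subset E_0\oplus E_+$. By (b), the projection to $V$ is bounded below on $E_+$, which has codimension $r-n_+$ in $\tilde V$. By (c), the projection to $\tilde V$ is bounded below on

$$\{x\in V:P_{E_0\oplus E_+}x\in\tilde V\},$$

which has codimension at most $n_0+n_+-r$ in $V$. These two numbers add up to $n_0$, so one of them is less than $r/3$.

In both cases $\cos\theta_k(V,\tilde V)\ge\varepsilon$ for every $k>r/3$. Since $\varepsilon$ does not depend on the pair, $\vartheta_k<\pi/2$ for these $k$. $\square$

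*Proof of (iii).* Rescale so that $\alpha=1$, fix $s$ with $2<s<b$, and let $1\le k\le r/2$. For large $\Lambda$, put

$$M_0=\operatorname{diag}(\sqrt\Lambda\,I_k,\ sI_k,\ I_k),\qquad M=M_0\oplus I_{r-2k}.$$

Any $r$-dimensional $W$ contains a $2k$-dimensional subspace $W_0\subset\mathbb K^{3k}$. We shall find a $k$-dimensional $Y\subset W_0$ satisfying (7) for $M_0$. For $c\ge\sqrt\Lambda$, the claim then follows from Proposition 3, Lemma 1 and Theorem 4(i). Below, $o(1)$ refers to $\Lambda\to\infty$, with bounds that depend only on $s$ and $b$.

Let $P=\operatorname{diag}(I_k,0,0)$ and $Q=\operatorname{diag}(0,(s^2-s)I_k,(1-s)I_k)$. Then

$$M_0^2=\Lambda P+s(I-P)+Q,\qquad Q^2=(s-1)^2\big(Q+s(I-P)\big). \tag{9}$$

Diagonalizing $|Pw|^2$ on $W_0$ gives an orthogonal splitting $W_0=W'\oplus W''$ with $PW'\perp PW''$, such that $|Pw|\ge\Lambda^{-2/3}|w|$ on $W'$ and $|Pw|\le\Lambda^{-2/3}|w|$ on $W''$. Here $j:=\dim W'\le k$.

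The space $W''$ has dimension $2k-j$, and the form $Q$ has at most $k$ positive and at most $k$ negative squares on it. So the form vanishes on a subspace $Y_1\subset W''$ of dimension $k-j$. Choose $Y_2\subset W''$ of dimension $j$, orthogonal to $Y_1+QY_1$. Choose a linear map $T:Y_2\to W'$ with $|PTv|=\Lambda^{-3/4}|v|$, so that $\|T\|_2\le\Lambda^{-1/12}$. Set

$$Y=\{v_1+v_2+Tv_2:\ v_1\in Y_1,\ v_2\in Y_2\}.$$

A unit vector $y=v_1+v_2+Tv_2\in Y$ satisfies $\Lambda^{-3/4}|v_2|\le|Py|\le2\Lambda^{-2/3}$. Hence $|M_0y|^2\le s^2+o(1)\le b^2$, which is the first inequality in (7). As this holds on all of $Y$, we also have $|P_YM_0^2y|\le b^2$. Thus

$$|P_{Y^\perp}M_0^2y|\ge\Lambda^{1/4}|v_2|-b^2.$$

This gives the second inequality in (7) unless $|v_2|\le(b+b^2)\Lambda^{-1/4}$.

In that case $y=v_1+o(1)$. Since $Qv_1\perp Y_1+Y_2$ and $T=o(1)$, we have $P_YQy=o(1)$, and in particular $y^*Qy=o(1)$. By (9),

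$$|M_0y|^2=s+o(1),\qquad|Qy|^2=s(s-1)^2+o(1),\qquad(Qy)^*P_{Y^\perp}M_0^2y=|Qy|^2+o(1).$$

Therefore $|P_{Y^\perp}M_0^2y|\ge\sqrt s\,(s-1)-o(1)$. Since $s>2$, this exceeds $|M_0y|$ for large $\Lambda$. $\square$
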